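# Linear Equivalence of Mappings on a Symbolic Source: Rationality and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two numerical mappings of the same symbolic data are interchangeable for linear analysis when time-invariant filters convert each of the resulting signals into the other. We determine which filters can do this. If a linear filter turns a finite-valued stationary scalar signal of positive entropy rate into another finite-valued signal, then its transfer function is rational almost everywhere. No causality, stability or smoothness is assumed, and every real rational function occurs. More generally, once the zero-entropy part of a finite-valued stationary vector process on $\mathbb Z^m$ is removed, the null space of its spectral density is spanned almost everywhere by finite linear identities. For sources with no zero-entropy factor, equivalence therefore depends on which words occur and not on their probabilities. We also prove quantitative forms for integer-valued signals. In one dimension, the largest entropy rate of $d$ integer channels under an integrable spectral mask with integrable log-determinant equals, within $O(d)$, an explicit maximum over integer polynomial matrices.

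# I. Introduction

A symbolic sequence has no spectrum until numbers are assigned to its letters. For DNA one may use the four indicator sequences [1], a purine-pyrimidine rule [2], or an assignment optimized at each frequency [3]. It is then necessary to know when two assignments show the same features of the data.

Wang and Schonfeld [4] formulated this as a problem of mapping equivalence. They required correlation functions to agree, up to scale and offset, on every sequence, and found that the linear changes of mapping with this property are the scaled orthogonal ones. They also proposed an abstract notion in which equivalent objects differ by an invertible element of a ring of filters. In practice one studies a single source, which may admit many more equivalences. This leads to the question considered here. On a given source, when can one mapped signal be computed from another by a linear filter, and which filters can occur?

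Second-order theory places little restriction on the answer. For purely nondeterministic sequences it says that the transfer function is a ratio of Hardy-class functions [5], and Gaussian sequences realize all such ratios. Any further restriction must come from discreteness.

The known restrictions of this kind concern a single sequence. Szegő [6] proved that a power series with finitely many distinct coefficients is rational if it continues across the unit circle. Borichev, Sodin and Weiss [7], building on Szegő and Helson, proved that a finite-valued stationary process with a spectral gap, or a sufficiently deep spectral zero, is periodic. They asked for further restrictions on the spectra of such processes. The closest arithmetic analogue of our result is Cantor's theorem [8] that an integer power series of bounded characteristic in the disc is rational. In our setting each channel may have a positive spectral density, the filter is merely measurable, and the index may be multidimensional.

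We show that, outside the zero-entropy part of a source, every linear dependence among its mappings comes from identities involving finitely many letters. The proof treats finite integer combinations of samples as a Euclidean lattice, normed by standard deviation. A degenerate spectral matrix produces a sublattice of small covolume, and such a sublattice carries little entropy. The sublattices of least covolume are nested as the window grows, so they contain all shifts of one fixed combination.

The lattice tools are due to others. We use the canonical filtration of Stuhler and Grayson [9], and the reverse Minkowski method of Regev and Stephens-Davidowitz [10] combined with Pisier's covering theorem [11]. A different approach to reverse Minkowski inequalities appears in [12]. Bost [13] uses related lattice invariants to prove algebraicity theorems.

In Section II we prove an inequality between entropy and the spectral determinant (Theorem 1) and deduce the rationality theorems (Theorems 2 and 3). Section III treats approximate equivalence through a maximum entropy formula (Theorem 4). Section IV gives consequences for genomic mappings and examples showing that the hypotheses are needed. Section V concludes.

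# II. Linear Mapping Equivalence for Symbolic Sources

### *A. Sources, Mappings and Filters*

All processes are indexed by $\mathbb Z^m$ and are jointly stationary. Ergodicity is not assumed. A *source* is a process $X$ with values in a finite alphabet $\mathcal A$. A *mapping* $f:\mathcal A\to\mathbb R^d$ produces the signal $f(X)$. An *integer signal* is a $\mathbb Z^d$-valued process of finite variance; each of its samples has finite entropy.

Put $F_n=\{-n,\dots,n\}^m$. The entropy rate is $h(Y)=\lim H(Y_{F_n})/|F_n|$, in nats. Integrals over frequency use normalized Lebesgue measure on the torus.

Let $\mathcal P$ be the Pinsker σ-algebra, that is, the largest factor of zero entropy. Call $\tilde Y=Y-\mathbb E[Y\mid\mathcal P]$ the *regular part* of $Y$. We use two standard facts; see [14], [15].

- **(P1)** If $Y$ is discrete and $H(Y_0)<\infty$, then $h(Y)=\lim H(Y_{F_n}\mid\mathcal P)/|F_n|$. Moreover, $h(Y)=0$ if and only if $Y$ is $\mathcal P$-measurable.
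- **(P2)** If $Y$ has finite variance, then $\tilde Y$ has a spectral density matrix, denoted by $S_Y$.

If $Y$ itself has a spectral density, that density dominates $S_Y$. A source is *regular* if its Pinsker σ-algebra is trivial. Irreducible aperiodic Markov chains and their functions are examples. For mappings of a regular source, $S_Y$ is the ordinary spectral density.

*Definition 1:* A signal $V$ is a *filtered version* of $U$ if the components of $V_0-\mathbb EV_0$ lie in the closed linear span, in $L^2$, of the components of all $U_j-\mathbb EU_j$. Two mappings $f,g$ are *linearly equivalent on $X$* if each of $f(X),g(X)$ is a filtered version of the other.

By the spectral theorem, such a filter is given by a measurable transfer function $G$. Conditional expectation on $\mathcal P$ commutes with shifts, so the same $G$ takes $\tilde U$ to $\tilde V$. Hence

$$\begin{pmatrix}-G& I\end{pmatrix}S_{(U,V)}=0\quad\text{a.e.}\tag{1}$$

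Let $R=\mathbb Z[z_1^{\pm1},\dots,z_m^{\pm1}]$, with field of fractions $K$. "Polynomial" will always mean Laurent polynomial. A polynomial row vector $a=\sum_l a_lz^l$ acts by $(aY)_j=\sum_l a_lY_{j+l}$. With $z=e^{i\omega}$ we have $S_{aY}=aS_Ya^*$. Thus $aY$ is $\mathcal P$-measurable exactly when $aS_Y=0$ a.e.

*Lemma 1:* Let $Y$ be an integer signal. If $\inf\{h(aY):0\ne a\in R^d\}=0$, then the infimum is attained.

*Proof:* First, $h(pU)=h(U)$ for every scalar integer signal $U$ and $0\ne p\in R$. The inequality $\le$ is clear. For the converse, let $p$ be supported in $F_r$. Suppose two configurations agree on $F_{n+r}\setminus F_{n-r}$ and have the same image under $p$ on $F_n$. Their difference on $F_{n+r}$, extended by zero, is finitely supported and annihilated by $p$. It vanishes because $R$ is a domain. Therefore $H(U_{F_{n+r}})\le H((pU)_{F_n})+o(|F_n|)$.

Now take $a_i\neq0$ with $h(a_iY)\to0$. The $K$-spans of the tails $\{a_i:i\ge j\}$ decrease, so they eventually equal one nonzero space. Fix a nonzero $a\in R^d$ in that space. For every $j$, some nonzero multiple $pa$ is an $R$-linear combination of at most $d$ vectors $a_i$ with $i\ge j$. Hence $h(aY)=h(paY)\le d\sup_{i\ge j}h(a_iY)$, which tends to zero. ■

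### *B. Entropy and Covolume*

A Euclidean lattice $L$ is a free abelian group of finite rank with an inner product on $L\otimes\mathbb R$. Write $\varphi(L)$ for the logarithm of its covolume, with $\varphi(0)=0$, and $L^*=\operatorname{Hom}(L,\mathbb Z)$ for its dual. A sublattice $L'$ is *primitive* if $L/L'$ is torsion-free. The quotient norm then gives $\varphi(L)=\varphi(L')+\varphi(L/L')$. The lattice is *stable* if $\varphi(L)=0$ and $\varphi(L')\ge0$ for every sublattice $L'$.

The following facts are standard [9], [10]. Duals of stable lattices are stable. Sublattices satisfy

$$\varphi(L'\cap L'')+\varphi(L'+L'')\le\varphi(L')+\varphi(L'').\tag{2}$$

Every $L$ has a *canonical filtration* $0=L_0\subset\dots\subset L_r=L$ by primitive sublattices, in which $L_i/L_{i-1}$ is a stable lattice dilated by a factor $\lambda_i$, and $\lambda_1<\dots<\lambda_r$.

For a lattice $M$ of rank $k$, or a translate of it, put $\rho_s(M)=\sum_{x\in M}e^{-\pi|x|^2/s^2}$. Poisson summation gives the inequalities [16], [10]

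$$\rho_s(M-u)\le\rho_s(M),\qquad \rho_{\lambda s}(M)\le\max(1,\lambda)^k\rho_s(M),\qquad \rho_1(M)\ge e^{-\varphi(M)}.\tag{3}$$

The first implies $\rho_s(M)\le\rho_s(M')\rho_s(M/M')$ for primitive $M'$.

*Lemma 2:* There is an absolute constant $C_0$ such that $\log\rho_s(M)\le C_0ks$ for every stable lattice $M$ of rank $k$ and every $s>0$.

This follows from the method of [10] and the theorem of [11], and we claim no novelty for it. The deduction is in the Appendix.

Define

$$\delta(L)=\varphi(L)-\min_{L'\subseteq L}\varphi(L').$$

The minimum exists because only finitely many sublattices have covolume below a given bound.

*Lemma 3:* Let $L$ have rank $N$, let $t>0$, and let $\xi$ be a random element of $L^*$ with finite variance. Suppose that

$$\mathbb E\operatorname{Var}(\xi(a)\mid\mathcal P)\le |a|^2/t\quad\text{for all }a\in L\otimes\mathbb R.$$

Then, with $C_1=C_0+\pi$,

$$H(\xi\mid\mathcal P)\le\delta(L)+C_1Nt^{-1/3}.$$

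*Proof:* Let $k_i$ be the rank of $L_i/L_{i-1}$ in the canonical filtration. The dual lattice has a filtration whose quotients are stable lattices dilated by $1/\lambda_i$. By (3) and Lemma 2,

$$\log\rho_s(L^*)\le C_0Ns+\sum_{\lambda_i>1}k_i\log\lambda_i\le C_0Ns+\delta(L).$$

The last step holds because the sum equals $\varphi(L)-\varphi(L_j)$ for some $j$.

Put $\mu=\mathbb E[\xi\mid\mathcal P]$. Summing the hypothesis over an orthonormal basis gives $\mathbb E|\xi-\mu|^2\le N/t$. Compare the conditional law of $\xi$ with the law on $L^*$ proportional to $e^{-\pi|x-\mu|^2/s^2}$. Gibbs' inequality and (3) give

$$H(\xi\mid\mathcal P)\le\log\rho_s(L^*)+\frac{\pi N}{ts^2}.$$

Take $s=t^{-1/3}$. ■

Every minimizer of $\varphi$ among the sublattices of $L$ is primitive, since passing to a proper finite-index overlattice lowers the covolume. By (2), a sum of minimizers is a minimizer. Let $L^\flat$ be the largest one. Note that $\delta(L^\flat)=0$.

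*Lemma 4:* If $L\subseteq M$ carries the induced inner product, then $L^\flat\subseteq M^\flat$.

*Proof:* Minimality in $L$ gives $\varphi(L^\flat)\le\varphi(L^\flat\cap M^\flat)$. By (2), $\varphi(L^\flat+M^\flat)\le\varphi(M^\flat)$. Thus $L^\flat+M^\flat$ is a minimizer in $M$, and is contained in $M^\flat$. ■

### *C. The Spectral Determinant and Finite Relations*

A *mask* is an integrable Hermitian $d\times d$ matrix function $S$, positive definite a.e., with $S(-\omega)=\overline{S(\omega)}$. It defines a shift-invariant inner product on $R^d$ by

$$|a|^2=\int aSa^*.$$

Let $\Lambda_n\subset R^d$ be the lattice of vectors supported in $F_n$, and put $W_n=\Lambda_n^\flat$. Shifts are isometries, so Lemma 4 gives

$$z^jW_r\subseteq W_n\qquad(n\ge r,\ j\in F_{n-r}).\tag{4}$$

We also need the easy half of Szegő's limit theorem:

$$\limsup_n\frac{\varphi(\Lambda_n)}{|F_n|}\le\frac12\int\log\det S.\tag{5}$$

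To see this, write the block Toeplitz Gram matrix of $\Lambda_n$ in the discrete Fourier basis with frequencies $\theta+2\pi l/(2n+1)$. Its diagonal blocks are the values of the Fejér mean $S^{(n)}$ at these frequencies. Fischer's determinant inequality, averaged over $\theta$, yields $2\varphi(\Lambda_n)\le|F_n|\int\log\det S^{(n)}$. Since $S^{(n)}\to S$ in $L^1$, the upper limit of the last integral is at most $\int\log\det(S+\varepsilon I)$ for every $\varepsilon>0$. Letting $\varepsilon\downarrow0$ proves (5).

From now on $C=2C_1$, an absolute constant.

*Theorem 1:* Let $Y$ be an integer signal on $\mathbb Z^m$ with $d$ components, and put

$$D=\exp\Big(\frac1d\int\log\det S_Y\Big)\in[0,\infty).$$

There is a nonzero $a\in R^d$ such that

$$h(aY)\le C\,d\,D^{1/3}.$$

In particular, if $D=0$, some nontrivial finite integer combination of the channels and their shifts has zero entropy rate.

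*Proof:* Choose $t>0$ with $tD<1$. For small $\varepsilon>0$, the mask $S=t(S_Y+\varepsilon I)$ satisfies $\int\log\det S<0$. By (5), $\varphi(\Lambda_r)<0$ for some $r$. Hence $W_r\neq0$. Fix $0\ne a\in W_r$.

For $n\geq r$, define a random element of $W_n^*$ by $\xi(b)=(bY)_0$. It satisfies

$$\mathbb E\operatorname{Var}(\xi(b)\mid\mathcal P)=\int bS_Yb^*\le|b|^2/t.$$

By (4), $\xi$ determines $aY$ on $F_{n-r}$. Since $\delta(W_n)=0$, Lemma 3 gives

$$H\big((aY)_{F_{n-r}}\mid\mathcal P\big)\le C_1d\,|F_n|\,t^{-1/3}.$$

Divide by $|F_n|$ and use (P1) to obtain $h(aY)\le C_1dt^{-1/3}$. If $D>0$, take $t=1/(2D)$. If $D=0$, let $t\to\infty$ and apply Lemma 1. ■

### *D. Exact Equivalence: Rational Filters*

*Theorem 2:* Let $Y$ be a stationary $\mathbb R^d$-valued process on $\mathbb Z^m$ which is either finite-valued or an integer signal. There are $0\le k\le d$ and a real polynomial $k\times d$ matrix $A$ of rank $k$ such that:

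1. $AY$ has zero entropy rate;
2. for almost every $\omega$, the rows of $A(e^{i\omega})$ form a basis of the left null space of $S_Y(\omega)$.

For an integer signal, $A$ can be taken to have integer coefficients.

*Proof:* A nonzero polynomial vanishes only on a null subset of the torus. A polynomial matrix therefore has its generic rank almost everywhere.

Suppose first that $Y$ is an integer signal. Let the rows of $A$ be a maximal $K$-independent family of vectors $a\in R^d$ with $h(aY)=0$. Then assertion 1 holds and $AS_Y=0$ a.e. It remains to prove that $\operatorname{rank}S_Y\ge d-k$ a.e., and we may assume $k<d$.

Reorder the channels so that the last $k$ columns of $A$ are independent. Let $Y'$ consist of the first $d-k$ channels. If $h(a'Y')=0$ for some nonzero $a'\in R^{d-k}$, then $(a',0)$ could be added to the family, contradicting maximality. By Theorem 1, $\int\log\det S_{Y'}>-\infty$. Thus the principal submatrix $S_{Y'}$ is invertible a.e., as required.

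Now let $Y$ be finite-valued. Write $Y=\Phi E$, where $E_j$ is the indicator vector of the value of $Y_j$ and $\Phi$ is a constant real matrix. By the integer case, the range of $S_E$ is a.e. the right null space of a polynomial matrix. It is therefore a.e. the column space of a polynomial matrix $B$. Since $S_E$ is positive semidefinite, the range of $S_Y=\Phi S_E\Phi^T$ is the column space of $\Phi B$.

Take the rows of $A$ to be a polynomial basis of the left null space of $\Phi B$ over $\mathbb R(z_1,\dots,z_m)$. This gives assertion 2. The finite-valued process $AY$ is then $\mathcal P$-measurable, which gives assertion 1. ■

*Theorem 3:* Let $U,V$ be jointly stationary, real, finite-valued scalar signals on $\mathbb Z^m$, with $h(U)>0$.

1. If $\det S_{(U,V)}=0$ on a set of positive measure, there are real polynomials $a,b$, with $b\neq0$, such that $aU-bV$ has zero entropy rate. If $U,V$ are integer-valued, $a,b$ can be taken in $R$.
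2. If $V$ is a filtered version of $U$, with transfer function $G$, then assertion 1 applies and $G=a/b$ a.e.
3. Every real rational function is the transfer function between two scalar mappings of some regular source, the input having positive entropy rate.

*Proof:* By Theorem 2, the rank of $S_{(U,V)}$ is constant a.e. It is not zero, since $h(U)>0$. Under the hypothesis of assertion 1 it equals one, and the null space is spanned by a polynomial row $(a,-b)$. If $b=0$, then $|a|^2S_U=0$ a.e., contradicting $h(U)>0$. This proves assertion 1.

In assertion 2, equation (1) puts $(-G,1)$ in that null space. Hence $G=a/b$ a.e.

For assertion 3, let $a/b$ be given, and let $Z$ consist of independent fair signs. Let $X_j$ record $Z$ on $j+F_r$, where $F_r$ contains the supports of $a$ and $b$. This source is regular. Both $U=bZ$ and $V=aZ$ are mappings of it. The signal $U$ is nonconstant, so $h(U)>0$. The filter $a/b$ takes $U$ to $V$. ■

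# III. Approximate Mapping Equivalence for Symbolic Sequences

Exact dependence is the limiting case of a spectral matrix that is very small in some directions. We now determine how much entropy integer signals can carry under such a constraint. Throughout this section $m=1$.

### *A. Maximum Entropy Under a Spectral Mask*

Let $S$ be a mask with $\log\det S\in L^1$. Let $\mathcal H(S)$ be the supremum of $h(Y)$ over integer signals having a spectral density at most $S$ in the semidefinite order. Define

$$\Delta(S)=\sup_A\ \frac12\int\log\frac{\det S}{\det(ASA^*)}.\tag{6}$$

Here $A$ ranges over the $k\times d$ matrices over $R$ of rank $k$, for $0\le k\le d$. The empty determinant is one. Up to an additive constant, the term $k=0$ is the Gaussian entropy rate. The other terms correspond to signals confined by a finite identity $AY=0$.

*Theorem 4:* For every such mask, the supremum in (6) is attained, and for all $t>0$,

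$$\Delta(S)\le\mathcal H(S)\le\Delta(tS)+C\,d\,t^{-1/3}.\tag{7}$$

In particular, $0\le\mathcal H(S)-\Delta(S)\le Cd$. The upper bound in (7) also bounds $h(Y)$ for every integer signal with $S_Y\preceq S$.

*Proof:* We first show that

$$\lim_n\frac{\delta(\Lambda_n)}{|F_n|}=\Delta(S).\tag{8}$$

For $A$ as in (6), let $L_n(A)$ be the lattice generated by the shifts, through $F_n$, of the rows of $A$. Its Gram matrix is block Toeplitz with symbol $ASA^*$. The matrix Szegő theorem for integrable positive symbols [17] gives

$$\frac{\varphi(L_n(A))}{|F_n|}\longrightarrow\frac12\int\log\det(ASA^*).\tag{9}$$

This includes $\Lambda_n=L_n(I)$. If $A$ is supported in $F_r$, then $L_{n-r}(A)\subseteq\Lambda_n$. Hence the lower limit in (8) is at least $\Delta(S)$.

For the other direction, (4) shows that $J=\bigcup_nW_n$ is an $R$-module. Let $k$ be its rank and put $\bar J=KJ\cap R^d$. This is the kernel of an $R$-linear map $R^d\to R^{d-k}$. It is projective because $R=\mathbb Z[z^{\pm1}]$ has global dimension two. Finitely generated projective modules over this ring are free [18]. Let the rows of $A$ be a basis of $\bar J$.

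We claim that

$$\varphi(W_n)\ge\varphi(L_{n+r}(A))-O(1)\tag{10}$$

for some fixed $r$. This is trivial when $k=0$. Otherwise choose a nonsingular $k\times k$ submatrix $A_0$ of $A$. If $a=uA\in W_n$ with $u\in R^k$, the corresponding subvector $a_0$ satisfies

$$u\det A_0=a_0\operatorname{adj}A_0.$$

Comparing highest and lowest exponents shows that $u$ is supported in $F_{n+r}$, with $r$ independent of $n$. Thus $W_n\subseteq L_{n+r}(A)$. This inclusion is primitive, since $W_n$ is primitive in $\Lambda_n$ and $R^d/\Lambda_n$ is torsion-free.

Some $W_{n_0}$ contains $k$ vectors independent over $K$. By (4), $\operatorname{rank}W_n\ge k|F_{n-n_0}|$. The quotient $L_{n+r}(A)/W_n$ therefore has bounded rank. It is generated by images of shifted rows of $A$, which have bounded norm. By Hadamard's inequality its covolume is bounded above. This proves (10).

Since $\delta(\Lambda_n)=\varphi(\Lambda_n)-\varphi(W_n)$, equations (9) and (10) bound the upper limit in (8) by the term of (6) belonging to this $A$. This proves (8) and the attainment.

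For the upper bound in (7), give $\Lambda_n$ the inner product of the mask $tS$ and put $\xi(a)=(aY)_0$. Then $\xi$ determines $Y_{F_n}$. Lemma 3, (P1) and (8) give the bound.

For the lower bound, return to the mask $S$. Let

$$M=(\Lambda_n/W_n)^*\subseteq\Lambda_n^*=(\mathbb Z^d)^{F_n}.$$

Draw $x\in M$ with probability proportional to $e^{-\pi|x|^2}$. By (3),

$$H(x)\ge\log\rho_1(M)\ge-\varphi(M)=\delta(\Lambda_n).$$

Completing the square and using (3) again gives $\mathbb Ee^{2\pi x(a)}\le e^{\pi|a|^2}$ for all $a\in\Lambda_n\otimes\mathbb R$. Hence $x$ has mean zero and covariance at most the Gram matrix of $\Lambda_n$. Its coordinates are subgaussian uniformly in $n$.

Concatenate independent copies of $x$ and shift by a uniform random offset. The resulting stationary signal has entropy rate at least $\delta(\Lambda_n)/|F_n|$. Its spectral density is at most the Fejér mean $S^{(n)}$.

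Take a weak subsequential limit $Y$ as $n\to\infty$. The uniform tail bounds imply convergence of all covariances and of all fixed-length block entropies. The first shows that $Y$ has a spectral density at most $S$. The entropy rate is the infimum of normalized block entropies, so the second, together with (8), gives $h(Y)\ge\Delta(S)$. ■

### *B. Nearly Coherent Mappings*

Let $U,V$ be scalar integer signals, such as two integer-valued mappings of one source. Suppose $S=S_{(U,V)}$ is not singular almost everywhere. Theorem 1 then shows that $\log\det S\in L^1$.

The Wiener filter from $\tilde U$ to $\tilde V$ is $G=S_{21}/S_{11}$. The input and error spectra are $s_U=S_{11}$ and $s_E=\det S/S_{11}$. Write $\mathsf M(u)=\exp\int\log|u|$ for the Mahler measure, and recall that $\mathsf M(p)\ge1$ for $0\ne p\in R$. Put

$$\sigma_U=\mathsf M(s_U)^{1/2},\qquad \sigma_E=\mathsf M(s_E)^{1/2}.$$

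These are at most the standard deviations of $\tilde U$ and of the filtering error, respectively.

*Corollary 1:* Suppose $h(U,V)\ge\eta>0$, and put $\kappa=(4C/\eta)^{3/2}$. If $\kappa\sigma_E\max(1,\kappa\sigma_U)\le1$, there are $a,b\in R$, with $b\ne0$, such that

$$\mathsf M(b)\le\kappa\sigma_U,\qquad \mathsf M(G-a/b)\le\kappa\sigma_E.$$

*Proof:* Theorem 4 with $t=\kappa^2$ gives $\Delta(tS)\ge\eta/2>0$. The term $k=0$ of $\Delta(tS)$ is $\log(t\sigma_U\sigma_E)\le0$. Each term with $k=2$ is $-\log\mathsf M(\det A)\le0$. Some row $A=(a,-b)$ therefore gives a positive term. Since $ASA^*=|a-bG|^2s_U+|b|^2s_E$, this means

$$\int\log\Big(\frac{|a-bG|^2}{s_E}+\frac{|b|^2}{s_U}\Big)<\log\kappa^2.$$

Consequently $\mathsf M(b)<\kappa\sigma_U$ and $\mathsf M(a-bG)<\kappa\sigma_E\le1$. The latter inequality excludes $b=0$. Divide it by $\mathsf M(b)\ge1$. ■

The bound on the denominator stays fixed as the error tends to zero. This distinguishes the corollary from ordinary rational approximation, in which higher accuracy is bought with larger denominators.

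# IV. Applications and Examples in Genomic Signal Processing

The *language* of a source is the set of finite words that have positive probability. For $m>1$, words are patterns on finite boxes.

*Corollary 2:* Let $X$ be a regular source.

1. A scalar signal $g(X)$ is a filtered version of a vector signal $f(X)$ if and only if $bg(X)-af(X)$ is constant for some real polynomial $b\ne0$ and real polynomial row $a$. Hence regular sources with the same language have the same linear equivalences.
2. If every word occurs, this happens if and only if $g$ is an affine function of $f$.
3. Let $N_n$ be the affine dimension of the set of occurring words on $F_n$, with letters written as indicator vectors. The spectral matrix of the indicator signal has rank $\lim N_n/|F_n|$ almost everywhere.

*Proof:* If $g(X)$ is a filtered version of $f(X)$, then (1) gives null vectors with last coordinate one. In Theorem 2, applied to $(f(X),g(X))$, some row of $A$ must therefore have nonzero last entry. Regularity makes the corresponding combination constant. Conversely, such an identity provides the filter $a/b$, because the spectra are absolutely continuous. Whether a given finite identity holds depends only on the language. Applying this to each component proves assertion 1.

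If every word occurs, varying the letter at position $l$ shows that $b_lg-a_lf$ is constant on $\mathcal A$. Choosing $l$ with $b_l\neq0$ shows that $g$ is affine in $f$. The converse is immediate.

For assertion 3, let $q=|\mathcal A|$, and take the $k\times q$ matrix $A$ of Theorem 2 for the indicator signal. The real linear forms that are constant on the occurring words on $F_n$ make up a space of dimension $q|F_n|-N_n$. Shifts of the rows of $A$ supply $k|F_n|-o(|F_n|)$ independent forms. Conversely, every such form lies a.e. in the row space of $A$. It is determined by its entries in $k$ independent columns, so the dimension is at most $k|F_n|$. Hence $N_n/|F_n|\to q-k$. ■

The next consequence concerns the long-range correlation exponents that motivated [4].

*Corollary 3:* Let $m=1$. Suppose two nonconstant scalar signals, obtained by mapping a regular source, are perfectly coherent on a set of frequencies of positive measure. If their spectra are comparable to $|\omega|^{-\beta_1}$ and $|\omega|^{-\beta_2}$ near zero, then $\beta_1-\beta_2$ is an even integer. If both exponents lie in $(-1,1)$, they are equal.

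*Proof:* Perfect coherence means that the spectral determinant vanishes. By Theorem 3, the ratio of the two spectra is $|a/b|^2$ a.e. A nonzero rational function has integer order at $z=1$. ■

Theorem 3 also excludes several familiar operations. A Hilbert transform, a nontrivial ideal band-pass filter, or differencing of noninteger order never takes a finite-valued stationary sequence of positive entropy rate to a finite-valued sequence.

*Example 1:* Let $Z_j$ be independent fair bits and put $X_j=(Z_j,Z_{j+1})$. Identify $00,10,01,11$ with A, C, G, T. The mappings $f=(0,1,2,3)$ and $g=(0,2,1,3)$ give $f(X)=(1+2z)Z$ and $g(X)=(2+z)Z$. Therefore

$$(1+2z)\,g(X)=(2+z)\,f(X).$$

The connecting filter is all-pass, so the correlation functions coincide, although $g$ is not an affine function of $f$. By Corollary 2, the equivalence persists for every regular source that uses only the same eight dinucleotides.

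*Example 2:* Finite-valuedness cannot be replaced by boundedness in Theorem 3. With $Z$ as above, $V_j=\sum_{l\ge0}Z_{j-l}/l!$ is bounded, and the transfer function $\exp(e^{-i\omega})$ is not rational.

*Example 3:* Regularity cannot be omitted from Corollary 2. Take $\alpha,\beta,\gamma\in(0,1)$ with $1,\alpha,\beta,\gamma$ rationally independent, and take $\theta$ uniform on $\mathbb R/\mathbb Z$. Put

$$U_j=\mathbf 1_{[0,\beta)}(\theta+j\alpha),\qquad V_j=\mathbf 1_{[0,\gamma)}(\theta+j\alpha).$$

The rotation has distinct eigenvalues, and neither indicator has a vanishing Fourier coefficient. Each signal is therefore a filtered version of the other.

However, $aU-bV$ is constant only when $a=b=0$. As a function of $\theta$, its value at time zero has a jump of size $|a_l|$ at $\beta-l\alpha$ and a jump of size $|b_l|$ at $\gamma-l\alpha$.

# V. Conclusion

For a regular symbolic source, all linear equivalences between numerical mappings come from finite identities in its language. For a general stationary source, the linear dependences among the regular parts come from finite combinations of zero entropy rate. For integer-valued sequences, near-dependence at a fixed positive entropy rate forces the filter to be close, in Mahler measure, to a rational filter with controlled denominator.

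Some limitations remain. Dependences within the zero-entropy part are not classified. Theorem 4 is proved only for $m=1$, and the exponent $1/3$ is not claimed to be optimal. The length of an identity cannot be bounded in terms of the alphabet, as the sources $X_j=(Z_j,Z_{j+l})$ show.

# Appendix

*Proof of Lemma 2:*

Let $\gamma_s$ be the probability measure on $\mathbb R^k$ with density $s^{-k}e^{-\pi|x|^2/s^2}$. Let $\mathcal V(M)$ be the Voronoi cell of $M$, and put $v(M)=\gamma_s(\mathcal V(M))$. We use the following results from [10, Sections 2–4].

- **(R1)** The function $v$ is continuous and $\rho_s(M)v(M)\le1$. For primitive $M'\subset M$, one has $v(M)\ge v(M')v(M/M')$.
- **(R2)** Stable lattices form a compact subset of the lattices of covolume one in $\mathbb R^k$. Every boundary point $M$ has a primitive sublattice $M'$, of rank strictly between $0$ and $k$, such that $M'$ and $M/M'$ are stable.
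- **(R3)** If $M$ is a local minimum of $v$ among lattices of covolume one, then $v(M)\ge\gamma_s(T\mathcal V(M))$ for every $T$ of determinant one.

Statement (R3) combines the first-variation formula of [10], which puts the cell in isotropic Gaussian position, with Bobkov's result [19] that this position maximizes Gaussian measure.

We also use Pisier's theorem [11] with exponent $3/2$. Let $\mathsf B$ be the Euclidean ball of volume one in $\mathbb R^k$. There is an absolute constant $c_1$ with the following property. Every symmetric convex body $Q$ of volume one has an image $TQ$, with $\det T=1$, such that for all $\tau\ge c_1$ the ball $\mathsf B$ is covered by at most $\exp(c_1k\tau^{-3/2})$ translates of $\tau TQ$.

For small $s$, take $\tau=s^{-2/3}$. Then $s^{2/3}\mathsf B$ is covered by at most $e^{c_1ks}$ translates of $TQ$. By Anderson's inequality, none of them has larger Gaussian measure than $TQ$.

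The radius of $\mathsf B$ is at least an absolute multiple of $\sqrt k$, while $\int|x|^3\,d\gamma_s=O(s^3k^{3/2})$. Markov's inequality gives $\gamma_s(s^{2/3}\mathsf B)\ge1-c_2s$ for an absolute $c_2$. Thus there are absolute constants $s_0,c_3>0$ such that

$$\gamma_s(TQ)\ge e^{-c_1ks}(1-c_2s)\ge e^{-c_3ks}\qquad(0<s\le s_0).\tag{11}$$

Fix $s\le s_0$. We prove by induction on $k$ that $v(M)\ge e^{-c_3ks}$ for stable $M$. For $k=1$ this is (11). In general, let $M$ minimize $v$ over the compact set of stable lattices. If $M$ is a boundary point, the bound follows from (R1), (R2) and the induction hypothesis. If $M$ is an interior point, it follows from (R3) and (11) with $Q=\mathcal V(M)$.

By (R1), $\log\rho_s(M)\le c_3ks$ for every stable $M$ and $s\le s_0$. For $s>s_0$, (3) gives

$$\log\rho_s(M)\le c_3ks_0+k\log(s/s_0)\le(c_3+1/s_0)\,ks.$$

Take $C_0=c_3+1/s_0$. ■
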